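\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\RE}{Re}

\title{A Short Proof for Structure Preserving\\ H-infinity Optimal PI Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rantzer, Lidstr\"om and Pates found a PI controller that minimizes the $H_\infty$ control effort, subject to a bound $\tau$ on the integrated disturbance response, for plants $(sI-A)^{-1}B$ with $A$ symmetric negative definite and $\tau\ge\|A^{-2}B\|$. This note gives a simpler proof of their theorem. For this controller, the transfer matrix in the constraint is a low-pass filtered transpose of the one in the objective. A single one-line estimate therefore yields the cost, stability and feasibility. The proof needs no lemma and no condition on the rank of $B$.
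\end{abstract}

\section{Introduction}

An optimal controller for a large network is of limited use if every actuator needs every measurement. Problems whose solution inherits the structure of the plant are therefore of special interest. A well known instance is the spatially invariant case studied by \citet{BPD02}.

Symmetric dynamics give another. For $\dot x=Ax+Bu+w$ with $A$ symmetric negative definite, \citet{LR16} showed that $u=B^TA^{-1}x$ minimizes the $H_\infty$ norm from $w$ to $(x,u)$. Integral action was added by \citet{RLP16}, who posed the following problem for the same plants:

\medskip
\emph{Among the stabilizing controllers that keep the gain from input disturbance to integrated state at most $\tau$, find one with the least gain from reference to control input.}
\medskip

\noindent
For $\tau\ge\|A^{-2}B\|$ they solved it by an explicit PI controller. Subsequent work treats discrete time \citep{LPR17}, plants without symmetry \citep{BPR19} and relaxation systems \citep{PBR19}. The last two papers concern static feedback and other criteria. We know of no later proof of the PI theorem, so the original is our point of comparison.

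That proof consists of four separate arguments. Stability comes from a rank factorization of $B$ and an eigenvalue computation. The constraint is checked by one chain of matrix inequalities, and the cost by another. The lower bound rests on a lemma about generalized inverses of least norm.

The purpose of this note is to show that the cost estimate makes the first two arguments unnecessary. It gives stability, because the origin is the only candidate for an unstable pole. It gives feasibility, because the controller is a weighted transpose of the plant, which ties the two closed loop maps together by identity~\eqref{eq:key} below. The lemma can also be dropped, since the lower bound is read off from one pair of singular vectors. The plan of matching a bound at zero frequency, and the inequality behind the cost estimate, are those of \citet{RLP16}.

Section~2 fixes notation, and Section~3 contains the proof and a comparison with the original. Sections~4 and~5 illustrate the rank deficient case on networks and are not needed for the proof. Section~6 concludes.

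\section{Notation}

We write $|x|$ for the Euclidean norm, $\|M\|$ for the spectral norm and $M^\dagger$ for the pseudo-inverse. For $M\ne0$, the smallest nonzero singular value of $M$ is $1/\|M^\dagger\|$. The transpose $M^T$ is taken without conjugation, and $\|M^T\|=\|M\|$.

A real rational matrix $F$ is \emph{stable} if it is proper and has no pole with $\RE s\ge0$. In that case $\|F\|_\infty=\sup_{\RE s\ge0}\|F(s)\|$ equals the supremum over the imaginary axis. For a plant $P$ and a controller $K$, both proper and real rational, put
\[
  F_K=(I+KP)^{-1}K,\qquad G_K=\frac1sP(I+KP)^{-1}.
\]
The controller is \emph{stabilizing} if
\[
  \begin{bmatrix}I\\K\end{bmatrix}(I+PK)^{-1}\begin{bmatrix}I&P\end{bmatrix}
  =\begin{bmatrix}I-PF_K\\F_K\end{bmatrix}\begin{bmatrix}I&P\end{bmatrix}
\]
is stable. For stable $P$, the right hand side shows that this just means that $F_K$ is stable, as in \citet{Zames81}.

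\section{Main result}

\begin{thm}[\citealp{RLP16}]\label{thm:main}
Consider $P(s)=(sI-A)^{-1}B$, where $A\in\mathbb R^{n\times n}$ is symmetric negative definite and $B\in\mathbb R^{n\times m}$. Let $\tau>0$ satisfy $\tau\ge\sqrt{\|B^TA^{-4}B\|}=\|A^{-2}B\|$, and put $\gamma=\|(A^{-1}B)^\dagger\|$ and $k=\gamma/\tau$. Then
\[
  \widehat K(s)=k\left(B^TA^{-2}-\frac1sB^TA^{-1}\right)
\]
minimizes $\|F_K\|_\infty$ over all stabilizing $K$ with $\|G_K\|_\infty\le\tau$. The minimum is $\gamma$.
\end{thm}

\begin{proof}
If $B=0$, then $\widehat K=0$ and the claim is trivial, so let $B\ne0$. With $M=-A^{-1}B$ and $W=I-sA^{-1}$ we have
\[
  P=W^{-1}M,\qquad \widehat K^T=\frac ksWM,\qquad R:=I+\widehat KP=I+\frac ksM^TM .
\]
Since $R^T=R$, it follows that
\begin{equation}\label{eq:key}
  F_{\widehat K}^T=\widehat K^TR^{-1}=kW^2G_{\widehat K}.
\end{equation}

\emph{The value $\gamma$ is achieved.}
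Let $s=i\omega$ with $\omega\ne0$ real. Both $W$ and $R$ then have the form $I+iX$ with $X$ real symmetric, for which $|(I+iX)y|^2=|y|^2+|Xy|^2$. Hence, for every $x\in\mathbb C^m$,
\begin{equation}\label{eq:est}
  |\widehat K^Tx|^2
  =k^2|A^{-2}Bx|^2+\frac{k^2}{\omega^2}|Mx|^2
  \le\gamma^2|x|^2+\gamma^2\frac{k^2}{\omega^2}|M^TMx|^2
  =\gamma^2|Rx|^2 .
\end{equation}
The inequality holds term by term, because $k\|A^{-2}B\|\le k\tau=\gamma$ and every singular value $\sigma$ of $M$ satisfies $\sigma\le\gamma\sigma^2$. Thus $\|F_{\widehat K}(i\omega)\|\le\gamma$.

The poles of the proper matrix $F_{\widehat K}=k(sI+kM^TM)^{-1}M^TW$ lie in $(-\infty,0]$, and the bound just proved excludes a pole at $0$. So $\widehat K$ is stabilizing and $\|F_{\widehat K}\|_\infty\le\gamma$. In an orthonormal eigenbasis of $A$, the matrix $W^{-1}$ is diagonal with entries $a/(s+a)$, $a>0$. Therefore $\|W^{-1}\|_\infty\le1$, and \eqref{eq:key} gives $\|G_{\widehat K}\|_\infty\le\gamma/k=\tau$.

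\emph{No smaller value is possible.}
Let $K$ be stabilizing with $\|G_K\|_\infty<\infty$. Letting $s\to0$ in $P-PF_KP=sG_K$ gives $M=MF_K(0)M$. Take real unit singular vectors $p,q$ with $Mq=p/\gamma$ and $p^TM=q^T/\gamma$. Multiplying by $\gamma p^T$ on the left and $\gamma q$ on the right gives
\[
  \gamma=q^TF_K(0)p\le\|F_K\|_\infty .\qedhere
\]
\end{proof}

\begin{rem}[Comparison with earlier work]\label{rem:compare}
The condition $M=MF_K(0)M$ is derived as in \citet{RLP16}, and \eqref{eq:est} is a vector form of the last matrix inequality in their proof. Splitting off a contractive factor like $W^{-1}$ is a device used for static feedback by \citet{PBR19}. What is added here is identity~\eqref{eq:key} and the use of one estimate for three purposes. The following parts of the original proof disappear.
\begin{enumerate}
\item The factorization $B=GH^T$, the reduced expression for $F_{\widehat K}$, and the analysis of the eigenvalues of $G^TA^{-2}GH^TH$.
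\item The chain of matrix inequalities for the constraint. It starts from $I\preceq\tau^2k^2B^TA^{-2}B$, which fails if $B$ has a nontrivial kernel and must then be restricted to $(\ker B)^\perp$. No such case arises above.
\item The passage through matrix inequalities with inverses that connects the cost to the final inequality.
\item The appendix lemma with its two auxiliary optimization problems, and the evaluation $F_{\widehat K}(0)=P(0)^\dagger$.
\end{enumerate}
\end{rem}

\begin{rem}[The assumption on $\tau$]\label{rem:tau}
Keep the assumption on $A$, but let $B\ne0$ and let $\tau>0$ be arbitrary. Then \eqref{eq:est} holds with $c=\max\{\gamma,k\|A^{-2}B\|\}$ in place of $\gamma$. As before, $\widehat K$ is stabilizing, $\|F_{\widehat K}\|_\infty\le c$ and $\|G_{\widehat K}\|_\infty<\infty$. The lower bound $\gamma$ and the value $F_{\widehat K}(\infty)=kB^TA^{-2}$ now show that $\|F_{\widehat K}\|_\infty=c$. Hence $\widehat K$ has cost $\gamma$ exactly when $\tau\ge\|A^{-2}B\|$.
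\end{rem}

\section{Control on Networks}

Rank deficiency is common in the application that motivated the theorem. On a graph $(\mathcal V,\mathcal E)$, let
\[
  \dot x_i=a_ix_i+b_iu_i+\sum_{j:\,\{i,j\}\in\mathcal E}u_{ij},\qquad i\in\mathcal V,
\]
with $a_i<0$ and one flow $u_{ij}=-u_{ji}$ per edge. Here $A$ is diagonal, and the edge columns of $B$ form an incidence matrix. In terms of the errors $e_i=r_i-x_i$ from the references $r_i$, the law $u=\widehat Ke$ reads
\[
  \dot z_i=e_i,\qquad \pi_i=k\left(\frac{e_i}{a_i^2}-\frac{z_i}{a_i}\right),\qquad
  u_{ij}=\pi_i-\pi_j,\qquad u_i=b_i\pi_i .
\]
Each flow depends only on the two nodes that it joins, which is the structure identified by \citet{RLP16}. As they point out, a realization with one integrator per node can contain modes that are not stabilized if it is not minimal. Theorem~\ref{thm:main} concerns the transfer matrix.

A flow around a cycle lies in $\ker B$. Every graph with a cycle thus falls under the case in item~2 of Remark~\ref{rem:compare}, which the present proof covers without extra work.

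\section{Example}

Take three identical buffers joined in a triangle and controlled only along the edges:
\[
  A=-I,\qquad B=\begin{pmatrix}1&0&-1\\-1&1&0\\0&-1&1\end{pmatrix}.
\]
The singular values of $M=B$ are $\sqrt3,\sqrt3,0$. Thus $\gamma=1/\sqrt3$, $k=1/(\sqrt3\,\tau)$, and the theorem requires $\tau\ge\sqrt3$. From $BB^TB=3B$ we get
\[
  F_{\widehat K}(s)=\frac{k(s+1)}{s+3k}B^T,\qquad
  G_{\widehat K}(s)=\frac{1}{(s+1)(s+3k)}B .
\]
These are related by transposition and the factor $k(s+1)^2$, in agreement with \eqref{eq:key}. Neither has a pole at the origin, although $M^TM$ is singular. Their norms are $\|G_{\widehat K}\|_\infty=\tau$ and $\|F_{\widehat K}\|_\infty=\max\{1/\sqrt3,\,1/\tau\}$, the latter as predicted by Remark~\ref{rem:tau}.

\section{Conclusions}

For symmetric negative definite $A$, arbitrary $B$ and $\tau\ge\|A^{-2}B\|$, optimality of the PI controller of \citet{RLP16} follows from one identity, one estimate and one pair of singular vectors. The identity also explains the gain $k=\gamma/\tau$: it is the factor that converts the optimal cost $\gamma$ into the required disturbance bound $\tau$.

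\begin{thebibliography}{7}

\bibitem[Bamieh et~al.(2002)]{BPD02}
B.~Bamieh, F.~Paganini and M.~A.~Dahleh.
Distributed control of spatially invariant systems.
\emph{IEEE Transactions on Automatic Control}, 47(7), 2002.

\bibitem[Bergeling et~al.(2019)]{BPR19}
C.~Bergeling, R.~Pates and A.~Rantzer.
On closed-form H-infinity optimal control and large-scale systems.
arXiv:1903.06444, 2019.

\bibitem[Lidstr\"om et~al.(2017)]{LPR17}
C.~Lidstr\"om, R.~Pates and A.~Rantzer.
H-infinity optimal distributed control in discrete time.
In \emph{Proceedings of the IEEE Conference on Decision and Control}, 2017.

\bibitem[Lidstr\"om and Rantzer(2016)]{LR16}
C.~Lidstr\"om and A.~Rantzer.
Optimal H-infinity state feedback for systems with symmetric and Hurwitz state matrix.
In \emph{Proceedings of the American Control Conference}, 2016. arXiv:1510.00070.

\bibitem[Pates et~al.(2019)]{PBR19}
R.~Pates, C.~Bergeling and A.~Rantzer.
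On the optimal control of relaxation systems.
arXiv:1909.07219, 2019.

\bibitem[Rantzer et~al.(2016)]{RLP16}
A.~Rantzer, C.~Lidstr\"om and R.~Pates.
Structure preserving H-infinity optimal PI control.
arXiv:1612.07824, 2016.

\bibitem[Zames(1981)]{Zames81}
G.~Zames.
Feedback and optimal sensitivity: model reference transformations, multiplicative seminorms, and approximate inverses.
\emph{IEEE Transactions on Automatic Control}, 26(2):301--320, 1981.

\end{thebibliography}

\end{document}
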